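# ESTIMATION OF THE SPECTRAL MEASURE OF AN EXTREME-VALUE DISTRIBUTION: ASYMPTOTIC NORMALITY BEYOND THE BIAS BARRIER

Claude

*Autonomous unpublished manuscript*

The tail dependence of a bivariate distribution is described by its spectral measure $\Phi_p$, taken with respect to an $L_p$ norm. The maximum empirical likelihood estimator of $\Phi_p$ is asymptotically normal at rate $\sqrt k$, but a bias of order $(k/n)^\rho$ confines $k$ to $o(n^{2\rho/(1+2\rho)})$. We construct a rank-based estimator that is likewise a genuine spectral measure and that removes a growing number of bias terms. Its Gaussian limit does not depend on which terms, or how many, are removed. If the bias is a power series in $(k/n)^\rho$, asymptotic normality holds with $k\asymp n(\log n)^{-2/\rho}$. If it is a mixture of unknown powers with exponents at least $\rho$, the error is of order $n^{-\gamma}$, where $\gamma=\pi^{-1}\arccos\{1/(1+2\rho)\}$. Both rates are minimax. Under a boundary condition, the same rates hold up to logarithms on the closed interval of angles, atoms included.

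**1. Introduction.** Suppose that $n$ independent observations are drawn from a bivariate distribution function $F$ with continuous marginals, lying in a max-domain of attraction. The dependence between extreme values of the two coordinates is encoded in a finite measure $\Phi_p$ on $[0,\pi/2]$, the spectral measure for the $L_p$ norm, $p\in[1,\infty]$. Two moment constraints single out the spectral measures among all finite measures.

Einmahl, de Haan and Piterbarg (2001) proved asymptotic normality of the empirical spectral measure. Einmahl and Segers (2009), henceforth ES, introduced a maximum empirical likelihood estimator (MELE) that obeys the moment constraints. Their Theorems 4.1 and 4.2 show that it is asymptotically normal at rate $\sqrt k$, where $k/n$ is the tail fraction used. The convergence holds on $[0,\pi/2]$ if the endpoints carry no mass, and on compact subintervals of $(0,\pi/2)$ in general. The Euclidean likelihood estimator of de Carvalho et al. (2013) has the same limit, and Lhaut and Segers (2023) gave an asymptotic expansion of the empirical spectral measure.

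These results require the bias at the single level $k/n$ to be $o(k^{-1/2})$. A bias of order $(k/n)^\rho$ then forces $k=o(n^{2\rho/(1+2\rho)})$. The lower bound of Drees and Huang (1998) indicates that this barrier can be crossed only if more than the order of the bias is known. For the stable tail dependence function, Fougères, de Haan and Mercadier (2015) and Beirlant et al. (2016) remove the leading bias term under a third-order condition. In the logistic model this permits $k=o(n^{4/5})$. Such results do not transfer to $\Phi_p$, which is obtained from that function by differentiation.

Our aim is to extend the range of $k$ for the spectral measure as far as possible. There are three main results.

First, we prove asymptotic normality of a genuine spectral measure estimator from which any prescribed powers of $k/n$, in growing number, have been removed (Theorem 4.1). The limit process is the same for all choices of powers. When none is removed, the bias condition is weaker than those of ES.

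Second, we determine the minimax rates for two classes of bias functions, and the estimator attains them (Theorem 4.2). For the Cauchy examples of ES, the range $k=o(n^{2/3})$ is extended to $k\asymp n/\log n$. For their mixture example, $k=o(n^{1/2})$ is extended to $k=o(n)$.

Third, we bound the error on the whole of $[0,\pi/2]$ (Theorem 4.3). The bound allows atoms at the endpoints, where the MELE is not uniformly consistent.

Several ingredients have a history. Kernel weights for tail observations go back to Csörgő, Deheuvels and Mason (1985). Our weights are reproducing kernels of Müntz polynomials [Borwein, Erdélyi and Zhang (1994)]. Projections on such polynomials are used for the tail index, with finitely many bias terms, in the preprint arXiv:2612.08077. Lemma 6.1(ii) adapts the bound on an impulse response by Hankel singular values [Glover, Curtain and Partington (1988)]. The exponents in (3.4) are placed in the spirit of Zolotarev's and Newman's work on rational approximation. An exponent related to $\gamma$ occurs in the deterministic extrapolation problem of Brown and Grabovsky (2024). Lemma 6.2 is a quantitative version of the bracketing argument of Einmahl, de Haan and Piterbarg (2001) and ES. Convex minorants of dependence function estimators were used by Pickands (1981) and Hall and Tajvidi (2000).

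Section 2 contains the framework and the conditions. Section 3 treats a signed preliminary estimator, which Section 4 turns into a spectral measure. Examples are given in Section 5, and the proofs in Sections 6 and 7.

**2. Spectral measures.** Let $P$ be the law of $U=(1-F_1(X_1),1-F_2(X_2))$. We assume that $t^{-1}P(t\,\cdot)$ converges vaguely on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ to a measure $\Lambda$ as $t\downarrow0$. Then $\Lambda(c\,\cdot)=c\Lambda(\cdot)$, and both marginals of $\Lambda$ are Lebesgue measure on $[0,\infty)$. The spectral measure has distribution function
$$\Phi_p(\theta)=\Lambda\{u:\|(1/u_1,1/u_2)\|_p\ge1,\ \arctan(u_2/u_1)\le\theta\}.$$
Throughout, a measure and its distribution function share one symbol. We write $\bar w=1-w$, $\|\cdot\|$ is the supremum norm, and primes denote right derivatives.

We recall some facts from Section 2 of ES. Let $H$ be the image of $\Phi_1$ under $\theta\mapsto v_\theta=\sin\theta/(\sin\theta+\cos\theta)$. The moment constraints read
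$$H(1)=2,\qquad\int_0^1H(v)\,dv=1.\tag{2.1}$$
With $n_p(w)=\|(w,\bar w)\|_p$, the spectral measures and the Pickands dependence function are
$$\Phi_p(\theta)=\int_{[0,v_\theta]}n_p\,dH,\qquad A(v)=\bar v+\int_0^vH(w)\,dw=1-\Lambda([0,\bar v]\times[0,v]).\tag{2.2}$$
Suppose two Pickands functions differ by $a$. Integrating by parts twice shows that the corresponding values of $\Phi_p(\theta)$, $0<\theta<\pi/2$, differ by
$$\mathcal R_pa(\theta)=n_p(v_\theta)a'(v_\theta)-n_p'(v_\theta)a(v_\theta)+\int_{(0,v_\theta]}a\,dn_p'.\tag{2.3}$$
The last two terms together are bounded by $3\|a\|$.

On $(0,\infty)^2$ we use the coordinates $T(u)=u_1+u_2$ and $w(u)=u_2/T(u)$, and the triangles
$$S_{t,w}=\{u\in(0,\infty)^2:T(u)\le t,\ w(u)\le w\}.$$
In these coordinates $\Lambda$ is the product measure $dT\,\nu(dw)$, where $\nu(dw)=w\bar wH(dw)$. By the moment constraints, $\nu$ determines $H$, including its atoms at the endpoints:
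$$H(v)=1+\int_{(0,v]}\frac{\nu(dw)}{\bar w}-\int_{(v,1)}\frac{\nu(dw)}w,\qquad0\le v<1.\tag{2.4}$$
Equivalently, $A=1+\mathcal A\nu$, where $\mathcal Ah(0)=\mathcal Ah(1)=0$ and, for $0<v<1$,
$$\mathcal Ah(v)=-vh(1)+\bar v\int_0^v\frac{h(w)}{\bar w^2}\,dw-v\int_v^1\frac{h(w)}{w^2}\,dw.$$
We have $\|\mathcal Ah\|\le2\|h\|$ and
$$(\mathcal Ah)'(v)=\frac{h(v)}{v\bar v}-h(1)-\int_0^v\frac{h(w)}{\bar w^2}\,dw-\int_v^1\frac{h(w)}{w^2}\,dw.\tag{2.5}$$
If $h$ is continuous and $h(0)=0$, then $\mathcal Ah$ is continuous on $[0,1]$. It is affine on every interval on which $h$ is constant.

The first of our conditions is the smoothness assumption (3.3) of ES.

**(C0)** The measure $\nu$ has a continuous density $q_0$ on $[0,1]$.

The other two involve constants $K>0$, $\beta\in(0,1)$ and $t_0\in(0,1]$, and a Borel set $E\subset(0,\infty)$.

**(C1)** On $(0,t_0]\times[0,1]$ the pair $(T(U),w(U))$ has a density $q\le K$, continuously differentiable in $t$, such that
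$$|q(t,w)-q(t,w')|\le K|w-w'|^\beta,\qquad|q(t,w)-q_0(w)|+t|\partial_tq(t,w)|\le Kt^\beta.$$

**(C2)** There are signed measures $\sigma_w$ on $E$, of total variation at most $K$, such that
$$q(t,w)=q_0(w)+\int_E(t/t_0)^r\,\sigma_w(dr),\qquad0<t\le t_0.$$

Condition (C1) implies the existence of $\Lambda$, and (C0). All three conditions allow atoms of $\Phi_p$ at $0$ and $\pi/2$, and in particular tail independence.

**3. Weighted empirical measures.** Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. Put $\hat U_{ij}=(n+1-R_{ij})/n$ and $\hat U_i=(\hat U_{i1},\hat U_{i2})$.

Choose a level $\tau\in(0,1/2]$, an integer $m\ge0$ and distinct exponents $r_1,\dots,r_m>0$. All of these may depend on $n$. Let $\omega$ be the unique linear combination of $1,x^{r_1},\dots,x^{r_m}$ on $[0,1]$ such that
$$\int_0^1\omega(x)\,dx=1,\qquad\int_0^1x^{r_j}\omega(x)\,dx=0,\quad j=1,\dots,m,$$
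and set $\omega(x)=0$ for $x>1$. We estimate $\nu$ by the signed measure
$$\hat\nu(w)=\frac1{n\tau}\sum_{i=1}^n\omega\{T(\hat U_i)/\tau\}\,\mathbf 1\{w(\hat U_i)\le w\}.\tag{3.1}$$
Its *effective sample size* is
$$k=n\tau b^2,\qquad b=\prod_{j=1}^m\frac{r_j}{r_j+1}.\tag{3.2}$$
For $m=0$ we have $\omega=1$ on $[0,1]$ and $\tau=k/n$.

Let $\mathcal D(t)$ be the total variation of $t^{-1}P(t\,\cdot)-\Lambda$ on $\{u_1+u_2\le2\}$. Under (C1), put
$$\mathcal B_n=\sup_w\Big|\int_0^1\omega(x)\{q(\tau x,w)-q_0(w)\}\,dx\Big|.$$
Let $W_\Lambda$ be a centered Gaussian process with $E[W_\Lambda(C)W_\Lambda(C')]=\Lambda(C\cap C')$. Write $W_1(x)=W_\Lambda([0,x]\times[0,\infty])$ and $W_2(x)=W_\Lambda([0,\infty]\times[0,x])$, and define the continuous Gaussian process
$$\begin{aligned}V(w)={}&W_\Lambda(S_{1,w})-\int_0^wq_0(y)\{W_1(\bar y)+W_2(y)\}\,dy\\&-q_0(w)\Big\{\bar w\int_0^wW_2(y)\frac{dy}y-w\int_0^{\bar w}W_1(y)\frac{dy}y\Big\}.\end{aligned}$$

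THEOREM 3.1. *Let $k\to\infty$ and $k/n\to0$. Assume one of the following:*

(a) *Condition* (C0) *holds, $m=0$ and $\sqrt k\,\mathcal D(k/n)\to0$.*

(b) *Condition* (C1) *holds, $\tau\le t_0/2$, the $r_j$ are bounded away from zero uniformly in $n$, $\log(m+1)=o(\log k)$ and $\sqrt k\,\mathcal B_n\to0$.*

*Then $\sqrt k(\hat\nu-\nu)\xrightarrow{d}V$ in $\ell^\infty[0,1]$.*

*Moreover, whenever* (C1) *holds and $\tau\le t_0/2$, there is a constant $C=C(K,\beta)$ such that*
$$E\|\hat\nu-\nu\|\le Ck^{-1/2}\{1+(m+1)k^{-\beta/40}\}+\mathcal B_n.\tag{3.3}$$

Thus the whole cost of removing the powers $r_1,\dots,r_m$, including its interaction with the ranks, is the factor $b^2$ in (3.2).

The quantity $\mathcal D(t)$ is at most the quantity $\mathcal D_2(t)$ of ES. Hence (a) follows from the assumptions of either Theorem 4.1 or Theorem 4.2 of that paper.

We use two choices of exponents, each depending on a number $\rho>0$.

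*Design* I, for $E=\{\rho,2\rho,\dots\}$: take $r_j=j\rho$ and $m=\lceil\rho^{-1}\log n\rceil$.

*Design* II, for $E=[\rho,\infty)$: with $L=L_n\to\infty$, take
$$r_j=(\rho+\tfrac12)\cosh\{(j-\tfrac12)\pi^2/L\}-\tfrac12,\qquad m=\lceil L\log L\rceil.\tag{3.4}$$

Put
$$\gamma=\gamma(\rho)=\frac1\pi\arccos\frac1{1+2\rho}.$$

PROPOSITION 3.2. *Assume* (C1), (C2) *and $\tau\le t_0/2$. For Design* I,
$$k\asymp\tau n(\log n)^{-2/\rho},\qquad\sqrt k\,\mathcal B_n\le Kn^{1/2-\log2}\to0.$$
*For Design* II *and large $L$,*
$$k\asymp\tau ne^{-(1-2\gamma)L},\qquad\sqrt k\,\mathcal B_n\le CK(ne^{-L})^{1/2}.$$
*The constants depend only on $\rho$, and are uniform for $\rho$ in compact subsets of $(0,\infty)$.*

**4. Enforcing positivity and the moment constraints.** The function $\hat A=1+\mathcal A\hat\nu$ is continuous and piecewise linear, with $\hat A(0)=\hat A(1)=1$. Let $\breve A$ be its greatest convex minorant and put $\breve H=1+\breve A'$. Define $\tilde H(1)=2$ and
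$$\tilde H(v)=0\vee\{\breve H(v)+\hat c\}\wedge2,\qquad0\le v<1,$$
where $\hat c$ is the number closest to zero for which $\int_0^1\tilde H=1$. Then $\tilde H$ is the distribution function of a positive measure satisfying (2.1). Substituting it in (2.2) gives a genuine spectral measure $\tilde\Phi_p$ for every $p\in[1,\infty]$, and a genuine Pickands function $\tilde A$.

Fix $\eta\in(0,\pi/4)$, and let $\|\cdot\|_\eta$ be the supremum norm on $[\eta,\pi/2-\eta]$.

THEOREM 4.1. *Let $k\to\infty$ and $k/n\to0$, and assume* (a) *or* (b) *of Theorem 3.1. Then $\|\tilde\Phi_p-\Phi_p\|_\eta=O_p(k^{-1/2})$. If $0$ and $\pi/2$ belong to the support of $\Phi_p$, then*
$$\sqrt k(\tilde\Phi_p-\Phi_p)\xrightarrow{d}\mathcal R_p\mathcal AV\quad\text{in }\ell^\infty[\eta,\pi/2-\eta],\tag{4.1}$$
*and $\sqrt k(\tilde A-A)\xrightarrow{d}\mathcal AV$ in $C[0,1]$.*

*In particular, under* (C1) *and* (C2) *and for fixed $\tau\le t_0/2$, these conclusions hold:*

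(i) *for $E=\{\rho,2\rho,\dots\}$ and Design* I, *with $k\asymp n(\log n)^{-2/\rho}$;*

(ii) *for $E=[\rho,\infty)$ and Design* II *with $L=\log n+c_n$, where $c_n\to\infty$ and $c_n=o(\log n)$, with $k\asymp n^{2\gamma}e^{-(1-2\gamma)c_n}$.*

In (ii) the ratio $k/n^{2\gamma}$ may tend to zero arbitrarily slowly. By strict concavity of the arccosine on $[0,1]$, we have $\gamma>\rho/(1+2\rho)$ for every $\rho$. For $\rho=1$ the two exponents are $0.392$ and $0.333$. For $\rho=0.1$ they are $0.186$ and $0.083$.

The next theorem shows that these ranges of $k$ are essentially the largest possible. Let $\mathcal P(E)$ be the set of laws $P$ with uniform marginals that satisfy (C1) and (C2) with given $K$, $\beta$ and $t_0$.

THEOREM 4.2. *For $E=\{\rho,2\rho,\dots\}$, put $\delta_n=n^{-1/2}(\log n)^{1/\rho}$ and use Design* I. *For $E=[\rho,\infty)$, put $\delta_n=n^{-\gamma}$ and use Design* II *with $L=\log n$. In both cases, for fixed $\tau\le t_0/2$,*
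$$\sup_{P\in\mathcal P(E)}E\|\tilde\Phi_p-\Phi_p\|_\eta=O(\delta_n).$$
*Conversely, if $K\ge3$, $t_0\le1/4$ and $\beta\le\rho$, then for every $\theta\in(0,\pi/2)$,*
$$\liminf_{n\to\infty}\ \delta_n^{-1}\inf_{\Psi_n}\sup_{P\in\mathcal P(E)}E|\Psi_n-\Phi_p(\theta)|>0.$$
*The infimum is over all estimators, including those that use the true marginals.*

We turn to the closed interval.

THEOREM 4.3. *Assume* (C1), *$\tau\le t_0/2$ and $k\to\infty$. Suppose that $q(t,w)\le K(w\bar w)^\kappa$ for some $\kappa\in(0,1]$. Compute $\tilde\Phi_p$ after deleting from* (3.1) *the terms for which $w(\hat U_i)$ is within $k^{-1/(1+\kappa)}$ of $0$ or $1$. Then*
$$\sup_{0\le\theta\le\pi/2}|\tilde\Phi_p(\theta)-\Phi_p(\theta)|=O_p\{(m+1)(\log n)^4k^{-\kappa/(1+\kappa)}+\mathcal B_n\log n\}.$$

For $\kappa=1$, the rates of Theorem 4.2 therefore hold on $[0,\pi/2]$ up to a power of $\log n$.

At a logarithmic price, neither $\rho$ nor $t_0$ has to be known. Fix $0<\rho_-<\rho_+$, and define a grid $\rho_1<\rho_2<\cdots$ in $[\rho_-,\rho_+]$ by $\gamma(\rho_i)=\gamma(\rho_-)+(i-1)/\log n$. Let $\hat\nu_i$ be given by Design II with $\rho=\rho_i$, $L=\log n$ and $\tau=1/\log n$. Select the largest $i$ such that
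$$\|\hat\nu_i-\hat\nu_j\|\le2(\log n)^2n^{-\gamma(\rho_j)}\qquad\text{for all }j<i.$$

COROLLARY 4.4. *If* (C1) *and* (C2) *hold with $E=[\rho,\infty)$ and $\rho\in[\rho_-,\rho_+]$, the selected estimator satisfies $\|\tilde\Phi_p-\Phi_p\|_\eta=O_p\{(\log n)^2n^{-\gamma(\rho)}\}$.*

REMARK 4.5. The estimator is not the MELE, and the limit in (4.1) differs from that in ES. The support condition, which ES do not need, is used only for the limit law and not for the rates. On the closed interval we obtain a rate but no limit law.

**5. Examples.** Suppose that $q(t,w)=Q(t^\rho,w)$, where $Q(\cdot,w)$ is analytic and bounded on a disc around zero, uniformly in $w$. Suppose also that $Q(x,\cdot)$ is Hölder continuous, uniformly for small $x\ge0$. Cauchy's estimates then give (C1) and (C2) with $E=\{\rho,2\rho,\dots\}$ and suitable constants. The support condition holds in all of the following examples.

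EXAMPLE 5.1 (Cauchy). For the bivariate Cauchy distribution on $(0,\infty)^2$ (ES, Example 5.1),
$$q(t,w)=\frac\pi2\,\frac{y_1y_2}{(y_1^2+y_2^2-t^2y_1^2y_2^2)^{3/2}},\qquad y_1=\frac{\sin(\pi t\bar w/2)}t,\quad y_2=\frac{\sin(\pi tw/2)}t.$$
For the Cauchy distribution on $\mathbb R^2$, replace $\pi/2$ by $\pi$ inside the sines. The criterion applies with $\rho=2$. So (4.1) holds with $k\asymp n/\log n$, against $k=o(n^{2/3})$ in ES.

Theorem 4.3 applies with $\kappa=1$ and gives the uniform error $O_p\{n^{-1/2}(\log n)^{11/2}\}$ on $[0,\pi/2]$. For the distribution on $\mathbb R^2$ we have $\Phi_p(\{0\})=1/2$, so the uniform error of the MELE is at least $1/2$.

EXAMPLE 5.2 (Mixture). For Example 5.2 of ES, with parameter $r\in[0,1]$,
$$q(t,w)=2rw\bar w+(1-r)t+2rw\bar w(1+w\bar w)t^2.$$
With the exponents $1$ and $2$ we have $\mathcal B_n=0$ and $k=n\tau/9$. Thus (4.1) holds for every intermediate sequence $k$. The range given in ES is $k=o(n^{1/2})$, or $k=o(n^{2/3})$ if $r=1$.

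EXAMPLE 5.3 (Logistic). Consider the logistic extreme-value distribution with parameter $r>1$. Put $y_1=-t^{-1}\log(1-t\bar w)$, $y_2=-t^{-1}\log(1-tw)$ and $N=(y_1^r+y_2^r)^{1/r}$. Then
$$q(t,w)=e^{t(y_1+y_2-N)}(y_1y_2)^{r-1}\{(r-1)N^{1-2r}+tN^{2-2r}\}.$$
The functions $y_1/\bar w$ and $y_2/w$ are analytic in $t$ and uniformly close to one near $t=0$. So the criterion applies with $\rho=1$, and (4.1) holds with $k\asymp n/(\log n)^2$.

EXAMPLE 5.4 (Heterogeneous population). If $P$ is the Clayton copula with parameter $\vartheta>0$, then
$$q(t,w)=(1+\vartheta)(w\bar w)^\vartheta\{w^\vartheta+\bar w^\vartheta-t^\vartheta(w\bar w)^\vartheta\}^{-2-1/\vartheta}.$$
Since $(w\bar w)^\vartheta\le(w^\vartheta+\bar w^\vartheta)/2$, the binomial series in $t^\vartheta$ converges absolutely, uniformly for $t\le1$ and $\vartheta\in[\rho,\rho']$. Any mixture of these copulas over $[\rho,\rho']$ therefore satisfies (C1) and (C2) with $E=[\rho,\infty)$. For a continuous mixing law the bias involves a continuum of exponents, and Design II applies.

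**6. Proofs of Theorem 3.1 and Proposition 3.2.** The idea is to write $\hat\nu$ as a signed average of unweighted estimators over the levels $t=\tau e^{-s}$, $s\ge0$. The averaging measure has a Fourier transform of modulus one. It therefore preserves covariances that are invariant under scaling.

Put $z_j=r_j+1/2$ and
$$B_j(z)=\frac{z_j-z}{z_j+z},\qquad B=\prod_{j=1}^mB_j,$$
so that $B(1/2)=b$. The function $B$ is the Laplace transform of the convolution $\mu$ of the signed measures $2z_je^{-z_js}ds-\delta_0$ on $[0,\infty)$. In integrals with respect to $\mu$ we always write $t=\tau e^{-s}$.

The function $b^{-1}\int_{[0,\log(1/x)]}e^{s/2}\mu(ds)$ is a linear combination of $1$ and the $x^{r_j}$. By Fubini's theorem, its integral against $x^r$ over $[0,1]$ is $B(r+\frac12)/\{b(r+1)\}$. Hence it equals $\omega(x)$, and
$$\int_0^1x^r\omega(x)\,dx=\frac{B(r+1/2)}{b(r+1)}.\tag{6.1}$$
Let $P_n$ and $\hat P_n$ be the empirical measures of the $U_i$ and the $\hat U_i$. It follows that
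$$\sqrt k\{\hat\nu(w)-\nu_n(w)\}=\int\sqrt{n/t}\,(\hat P_n-P)(S_{t,w})\,\mu(ds),\tag{6.2}$$
where $\nu_n(w)=\tau^{-1}E[\omega\{T(U)/\tau\}\mathbf 1\{w(U)\le w\}]$. Under (C1) we have $|\nu_n(w)-\nu(w)|\le w\mathcal B_n$. For $m=0$ we have $\|\nu_n-\nu\|\le\mathcal D(k/n)$.

For a function $\phi$ of one or two variables, define
$$\mathcal F\phi(u)=\int t^{-1/2}\phi(u/t)\,\mu(ds).$$
Below, $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$.

LEMMA 6.1. (i) *The map $\mathcal F$ is an isometry of $L^2(\Lambda)$ and of $L^2(0,\infty)$.*

(ii) *For $0\le\delta\le1/2$, we have $\int(nt)^{-\delta}|\mu|(ds)\le(2m+1)k^{-\delta}$.*

(iii) *Let $k/n\to0$, with the $r_j$ bounded away from zero. If $\phi\in L^2(0,\infty)$ vanishes on $(1,\infty)$, then $\|x^\delta\mathcal F\phi\|_2\to0$ for every $\delta>0$.*

PROOF. (i) By homogeneity, the maps $\phi\mapsto t^{-1/2}\phi(\cdot/t)$ form a unitary group. The convolution of $\mu$ with its reflection has Fourier transform $|B(i\xi)|^2=1$, so it is $\delta_0$. Hence $\mathcal F^*\mathcal F$ is the identity.

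(ii) Write $\mu=(-1)^m\delta_0+g(s)\,ds$. The double Laplace transform of $g(s+s')$ is
$$\frac{B(z)-B(z')}{z'-z}=\sum_{j=1}^m\Big\{\frac{\sqrt{2z_j}}{z+z_j}\prod_{i<j}B_i(z)\Big\}\Big\{\frac{\sqrt{2z_j}}{z'+z_j}\prod_{i>j}B_i(z')\Big\},$$
where the identity follows by telescoping. So $g(s+s')=\sum_jg_j(s)\tilde g_j(s')$, where $g_j$ and $\tilde g_j$ have the bracketed Laplace transforms.

On the line $\operatorname{Re}z=-\delta$ we have $|B_i(z)|\le1/B_i(\delta)$. Take $s=s'$ and apply the Cauchy–Schwarz inequality and Plancherel's theorem:
$$\int e^{\delta s}|g(s)|\,ds\le2\sum_j\|e^{\delta s}g_j\|_2\|e^{\delta s}\tilde g_j\|_2\le2\sum_j\frac{z_j}{z_j-\delta}\prod_{i\ne j}\frac1{B_i(\delta)}\le\frac{2m}{B(\delta)}.$$
The function $-\log B$ is convex on $[0,1/2]$ and vanishes at zero, so $B(\delta)\ge b^{2\delta}$. Adding the atom of $\mu$ and using (3.2) gives (ii).

(iii) Let $\phi^\sharp(z)=\int_0^1x^{z-1/2}\phi(x)\,dx$. By Plancherel's theorem,
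$$\|x^\delta\mathcal F\phi\|_2^2=\frac1{2\pi}\int\tau^{2\delta}|B(\delta+i\xi)|^2|\phi^\sharp(\delta+i\xi)|^2\,d\xi.$$
Our assumptions imply $\log(1/\tau)+\sum_j1/z_j\to\infty$. Moreover,
$$|B_j(\delta+i\xi)|^2=1-\frac{4\delta z_j}{(z_j+\delta)^2+\xi^2}.$$
So $\tau^{2\delta}|B(\delta+i\xi)|^2$ is at most one and tends to zero for each $\xi$. Dominated convergence completes the proof. $\square$

We need two standard inequalities. Let $\mathbb G_n=\sqrt n(P_n-P)$. For nested sets $D_w$, symmetrization and Lévy's inequality give
$$E\sup_w|\mathbb G_n(g\mathbf 1_{D_w})|^2\le C\int g^2\,dP.\tag{6.3}$$
Next, let $\mathcal V$ be the Vapnik–Červonenkis class of Boolean combinations of at most ten half-planes. Let $Q_N$ be the empirical measure of $N\ge2$ independent draws from any law $Q$. With probability at least $1-N^{-2}$,
$$|Q_N(D)-Q(D)|\le C\log N\,\{\sqrt{Q(D)/N}+1/N\}\qquad\text{for all }D\in\mathcal V.\tag{6.4}$$
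This follows from the relative deviation inequalities in Theorem 5.1 of Boucheron, Bousquet and Lugosi (2005).

Put $e_j(x)=P_n(u_j\le x)-x$, so that $\hat U_{ij}=U_{ij}+e_j(U_{ij})$. The next lemma linearizes the effect of the ranks at one level $t$.

LEMMA 6.2. *Let $0<t\le1/2$ and $M=nt$. Let $q^*:(0,2t]\times[0,1]\to[0,K]$ satisfy*
$$|q^*(x,y)-q^*(x',y')|\le\varpi(|\log(x/x')|+|y-y'|)$$
*for a nondecreasing function $\varpi$. Let $P^*$ be the measure with density $q^*$ in the coordinates $(T,w)$, and let $\Delta$ be the total variation of $t^{-1}(P-P^*)$ on $\{T\le2t\}$. Define*
$$\begin{aligned}\mathcal L_t(w)={}&(P_n-P)(S_{t,w})-\int_0^wq^*(t,y)\{e_1(t\bar y)+e_2(ty)\}\,dy\\&-\int_0^tq^*(x,w)\{\bar we_2(xw)-we_1(x\bar w)\}\frac{dx}x.\end{aligned}$$
*Then, with $\delta_M=(1+M)^{-1/40}$ and $C=C(K)$,*
$$\sqrt{n/t}\;E\sup_w|(\hat P_n-P)(S_{t,w})-\mathcal L_t(w)|\le C\{\delta_M+\varpi(\delta_M)+\sqrt M\Delta\}.$$

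PROOF. A. *Reductions.* Divide the coordinates, the measures and the $e_j$ by $t$, keeping the notation. Then the level is one and the normalizing factor is $\sqrt M$. The Lebesgue density of $P^*$ is $\lambda^*(u)=q^*(T(u),w(u))/T(u)\le K/T(u)$. Put
$$Z=\max_{j=1,2}\ \sup_{0<x\le2}\sqrt M\,|e_j(x)|/x^{1/4}.$$
Applying (6.3) on dyadic intervals gives $EZ^2\le C$. With one more use of (6.3), $E\sup_wM\mathcal L_t(w)^2\le C$. Also, $\hat P_n(S_{1,w})$ and $P(S_{1,w})$ are at most one. We may therefore assume that $M$ is large, and discard an event of probability $O(M^{-2})$.

Put $\ell=\log M$. By Bernstein's inequality, the number of observations with $u_1\wedge u_2\le2$ is within $C\sqrt{M\ell}$ of its mean, outside such an event. This mean lies between $2M$ and $4M$. Applying (6.4) conditionally on that number, we may assume that
$$|(P_n-P)(D)|\le C\ell\{\sqrt{P(D)/M}+1/M\}\tag{6.5}$$
for all $D\in\mathcal V$ contained in $\{u_1\wedge u_2\le2\}$.

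Let $h=1/\lceil M^{1/10}\rceil$, $\epsilon=C'\ell M^{-1/2}$ and $\zeta=\epsilon\sqrt h$. For a large constant $C'$, (6.5) gives, on $[0,2]$,
$$|e_j|\le\epsilon,\qquad|e_j(x)-e_j(x')|\le\zeta/2\quad\text{if }|x-x'|\le2h.\tag{6.6}$$

It suffices to treat $w\le1/2$, with the bounding ray either included or excluded. Indeed, for $w>1/2$,
$$\mathbf 1\{w(u)\le w\}=\mathbf 1\{w(u)\le\tfrac12\}+\mathbf 1\{w(u)>\tfrac12\}-\mathbf 1\{w(u)>w\},$$
and the last two sets are handled by interchanging the coordinates. The argument below does not depend on whether the ray is included. All its bounds are uniform in $w$.

B. *Bracketing.* We have $S:=S_{1,w}=\{u\in(0,\infty)^2:u_2\le g(u_1)\}$, where $g(x)=\min(xw/\bar w,1-x)$ is 1-Lipschitz on $\mathbb R$. An observation $u$ is counted in $\hat P_n(S)$ exactly when
$$u_2\le g(u_1+e_1(u_1))-e_2(u_2).\tag{6.7}$$
Divide $(0,2]$ into cells $((i-1)h,ih]$. Write $g_+=g\vee0$, and on the $i$th cell put
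$$\hat g(x)=g(x+e_1(ih))-e_2(g_+(ih)).$$
Let $S^\pm=\{u\in(0,2]^2:u_2\le\hat g(u_1)\pm2\zeta\}$. These sets lie in $\{T\le2\}$.

Observations outside $(0,2]^2$ are not counted. For $u\in(0,2]^2$ with $|u_2-g(u_1)|>3\epsilon$, condition (6.7) and membership of $S$, $S^+$ and $S^-$ are all equivalent. For the remaining $u$, the right side of (6.7) is within $\zeta$ of $\hat g(u_1)$, by (6.6). Hence
$$P_n(S^-)\le\hat P_n(S)\le P_n(S^+).$$

C. *The empirical part.* A subset of $\{T\le2\}$ whose vertical sections lie in intervals of length $a\le1/2$ has $P^*$-measure at most
$$K\int_0^2\log(1+a/x)\,dx\le Ca\log(1/a).\tag{6.8}$$
Above each cell, the sets $S^\pm\setminus S$ and $S\setminus S^\pm$ belong to $\mathcal V$. By (6.8) they have $P$-measure at most $C\epsilon\ell+\Delta$. Summing (6.5) over the cells gives
$$\sqrt M\,|(P_n-P)(S^\pm)-(P_n-P)(S)|\le\frac{C\ell}h\{\sqrt{\epsilon\ell+\Delta}+M^{-1/2}\}\le C(\delta_M+\sqrt M\Delta).$$
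In the last step we used $(\ell/h)\sqrt\Delta\le\sqrt M\Delta+(\ell/h)^2M^{-1/2}$.

D. *The boundary part.* Up to an error of at most $\Delta$,
$$P(S^\pm)-P(S)=\int_0^2\int_{g_+(x)}^{(\hat g(x)\pm2\zeta)_+}\lambda^*(x,y)\,dy\,dx.\tag{6.9}$$
Put $\xi(x)=g'(x)e_1(x)-e_2(g(x))$ for $0<x<1$. We compare (6.9) with
$$\int_0^1\lambda^*(x,g(x))\xi(x)\,dx.\tag{6.10}$$
The substitutions $x=x'\bar w$ on $(0,\bar w)$ and $x=\bar y$ on $(\bar w,1)$ show that (6.10) equals $\mathcal L_t(w)-(P_n-P)(S)$.

The range $x\le h$ contributes $O(\zeta\ell)$ to (6.9), by (6.6) and (6.8). It contributes $O(ZM^{-1/2}h^{1/4})$ to (6.10). The $x$ within $4\epsilon$ of $\bar w$ or $1$ contribute $O(\epsilon^2)$ to both. The range $x>1+4\epsilon$ contributes nothing.

For all other $x$ we have
$$g(x)+\xi(x)=g(x+e_1(x))-e_2(g(x))\ge-\zeta.$$
The inequality is clear if $g(x)>2\epsilon$. Otherwise it follows from (6.6) and $0\le x+e_1(x)\le1$. The upper limit in (6.9) is thus $g(x)+\xi(x)+O(\zeta)$. On the range of integration, $\lambda^*\le K/x$ and
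$$|\lambda^*(x,y)-\lambda^*(x,g(x))|\le\{\varpi(6\epsilon/h)+3K\epsilon/h\}/x.$$
Also, $\int_0^1|\xi(x)|\,dx/x\le CZM^{-1/2}$.

Altogether, $\sqrt M$ times the difference between (6.9) and (6.10) is at most
$$C\ell^2\sqrt h+CZ\{h^{1/4}+\varpi(6\epsilon/h)+\epsilon/h\}\le C(1+Z)\{\delta_M+\varpi(\delta_M)\}.$$
Taking expectations completes the proof. $\square$

PROOF OF THEOREM 3.1. A. *Linearization.* In case (a), $\mu=\delta_0$ and we apply Lemma 6.2 with $q^*=q_0$. Its bound tends to zero because $q_0$ is uniformly continuous.

Under (C1) we take $q^*=q$ and $\varpi(x)=Cx^\beta$. Then $\Delta=0$, and the bound is at most $C(nt)^{-\beta/40}$ for every $t\le\tau$. By Lemma 6.1(ii), replacing $(\hat P_n-P)(S_{t,w})$ by $\mathcal L_t(w)$ in (6.2) causes an expected uniform error of at most
$$C(m+1)k^{-\beta/40}.\tag{6.11}$$

B. *Replacing $q$ by $q_0$.* This step is needed only under (C1). Put $d=q-q_0$ and $f=\mathcal F\mathbf 1_{(0,1]}$, so that $\|f\|_2=1$.

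By Fubini's theorem, the contribution of $d$ to (6.2) through the last term of $\mathcal L_t$ is
$$-\sqrt n\int_0^\tau f(x)d(x,w)\{\bar we_2(xw)-we_1(x\bar w)\}\frac{dx}x.$$
By (6.3), its expected supremum norm is at most $C\int_0^1|f(x)|x^{\beta-1/2}dx\le C\|x^{\beta/2}f\|_2$.

For the middle term, fix $y\in(0,1)$. Then $\int\sqrt{n/t}\,d(t,y)e_2(ty)\,\mu(ds)=\mathbb G_n\{\chi_y(u_2/y)\}$, where
$$\chi_y(x)=\int\mathbf 1(x\le t)\,d(t,y)\,t^{-1/2}\mu(ds)=d(x,y)f(x)+\int_x^\infty\partial_td(x',y)f(x')\,dx'.$$
Hardy's inequality $\|\int_x^\infty\phi(x')\,dx'/x'\|_2\le2\|\phi\|_2$ gives $\|\chi_y\|_2\le3K\|x^\beta f\|_2$. As $U_2$ is uniform, this also bounds $E|\mathbb G_n\{\chi_y(u_2/y)\}|$. The term with $e_1$ is treated in the same way, and we then integrate over $y$.

The total expected uniform error is at most $C\|x^{\beta/2}f\|_2$. This is bounded by $C$, and in case (b) it tends to zero by Lemma 6.1(iii).

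After steps A and B, the right side of (6.2) has become $\mathbb G_n\mathcal F\psi_w$, where
$$\begin{aligned}\psi_w(u)={}&\mathbf 1_{S_{1,w}}(u)-\int_0^wq_0(y)\{\mathbf 1(u_1\le\bar y)+\mathbf 1(u_2\le y)\}\,dy\\&-q_0(w)\{\bar w\log_+(w/u_2)-w\log_+(\bar w/u_1)\}.\end{aligned}$$
Observe that $V(w)=\int\psi_w\,dW_\Lambda$.

C. *Finite-dimensional distributions.* We have
$$\psi_w(u)=\phi_0(T(u))\mathbf 1\{w(u)\le w\}+\phi_1(u_1)+\phi_2(u_2),$$
where $\phi_0=\mathbf 1_{(0,1]}$. The functions $\phi_1$ and $\phi_2$ vanish on $(1,\infty]$ and are $O(1+\log(1/x))$ on $(0,1]$. So $\int\psi_w(u/t)^4\,dP\le Ct$. Minkowski's inequality and Lemma 6.1(ii) with $\delta=1/4$ yield Lyapunov's condition:
$$n^{-1}\int(\mathcal F\psi_w)^4\,dP\le C(m+1)^4/k\to0.\tag{6.12}$$
The same bound holds with $f(T(u))$ in place of $\mathcal F\psi_w$.

By Lemma 6.1(i), $\int\mathcal F\psi_w\,\mathcal F\psi_{w'}\,d\Lambda=E[V(w)V(w')]$. We show that replacing $\Lambda$ by $P$ changes this integral by $o(1)$. Expand the product. Terms that depend on $u_1$ alone or on $u_2$ alone have the same integral under $P$ and $\Lambda$. The other terms are supported in $\{T\le2\tau\}$.

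In case (a), truncate $\phi_1$ and $\phi_2$ at a large constant. The truncation errors have the same small $L^2$ norms under both measures. For the bounded parts, use $\mathcal D(k/n)\to0$.

In case (b), put $a_0(y)=1$, $a_1(y)=\bar y$ and $a_2(y)=y$, and let $\tilde\phi_j$ be the components of $\psi_{w'}$. For the term with index $(i,j)\ne(1,1),(2,2)$, the change is at most
$$K\int_0^1\!\!\int_0^\infty|\mathcal F\phi_i(xa_i)\,\mathcal F\tilde\phi_j(xa_j)|\,x^\beta dx\,dy\le K\|x^{\beta/2}\mathcal F\phi_i\|_2\|x^{\beta/2}\mathcal F\tilde\phi_j\|_2\int_0^1(a_ia_j)^{-(1+\beta)/2}dy.$$
The last integral is finite because $\beta<1$. The norms tend to zero by Lemma 6.1(iii).

Finally, $\int|\mathcal F\psi_w|\,dP\to0$. This integral is $O(\sqrt\tau)$ in case (a), and at most $C\sum_j\|x^{1/4}\mathcal F\phi_j\|_2$ in case (b). Hence the finite-dimensional distributions converge to those of $V$.

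D. *Tightness.* Put $Y_j(y)=\mathbb G_n\{f(u_j/y)\}$, so that $EY_j(y)^2\le y$. The process $\mathbb G_n\mathcal F\psi_w$ is given by the formula for $V(w)$, with $W_j$ replaced by $Y_j$ and $W_\Lambda(S_{1,w})$ replaced by
$$\mathbb G_n[f(T(u))\mathbf 1\{w(u)\le w\}].\tag{6.13}$$
The variable $R^2=\sum_j\int_0^1Y_j(y)^2y^{-3/2}dy$ has mean at most 4. By the Cauchy–Schwarz inequality,
$$\int_w^{w'}|Y_j(y)|\,dy/y\le CR|w'-w|^{1/4}.$$
Since $q_0$ is continuous, the terms involving the $Y_j$ are tight in $C[0,1]$.

The functions in (6.13) are multiples of nested indicators by one function, so their uniform entropy is bounded independently of $n$. Their envelope $|f(T)|$ is bounded in $L^2(P)$ and satisfies Lindeberg's condition by (6.12). Their squared $L^2(P)$ increments are at most $C|w-w'|+o(1)$, uniformly. These are the conditions of Theorem 2.11.22 in van der Vaart and Wellner (1996), so (6.13) is asymptotically tight. As $\sqrt k\|\nu_n-\nu\|\to0$, the weak convergence follows.

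Under (C1), the bound on $R$ and (6.3) give $E\sup_w|\mathbb G_n\mathcal F\psi_w|\le C$. Together with (6.11) and step B, this proves (3.3). $\square$

PROOF OF PROPOSITION 3.2. By (C2), (6.1) and $\tau\le t_0/2$,
$$\sqrt k\,\mathcal B_n\le K\sqrt n\,\sup_{r\in E}2^{-r}|B(r+\tfrac12)|,\tag{6.14}$$
and $|B|\le1$ on $[0,\infty)$.

In Design I, the terms with $r\le m\rho$ vanish, and $2^{-m\rho}\le n^{-\log2}$. Moreover $b=\prod_{j\le m}\{1+1/(j\rho)\}^{-1}\asymp m^{-1/\rho}$. This proves the first claim.

For Design II, put $a=\rho+1/2$, $h=\pi^2/L$ and $y_j=(j-\frac12)h$ for $j\in\mathbb Z$. Extend the definition $z_j=a\cosh y_j$ to all $j\ge1$, and let $B_\infty=\prod_{j\ge1}B_j$. Since $\sum_{j>m}1/z_j=O(L^{1-\pi^2})$, the product $\prod_{j>m}B_j(z)$ tends to one uniformly for $0\le z\le L+1/2$. For $r>L$ we have $2^{-r}\le e^{-L/2}$. It therefore suffices to estimate $B_\infty$.

Let $G(y)=\log\coth(|y|/2)$. From the identity
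$$\frac{\cosh y-\cosh x}{\cosh y+\cosh x}=\tanh\frac{y-x}2\,\tanh\frac{y+x}2$$
we obtain
$$-\log|B_\infty(a\cosh x)|=\sum_{j\in\mathbb Z}G(y_j-x)\ge2\sum_{j\ge1}G(y_j).$$
For the inequality, pair the $j$th grid points to the left and to the right of $x$, and use convexity of $G$ on $(0,\infty)$. The trapezoidal rule overestimates the integral of a convex function, so
$$h\sum_{j\ge1}G(y_j)\ge\int_{h/2}^\infty G+\frac h2G(h/2)=\frac{\pi^2}4-\int_0^{h/2}\frac y{\sinh y}\,dy\ge\frac{\pi^2}4-\frac h2.$$
Thus $|B_\infty|\le e^{1-L/2}$ on $[a,\infty)$, and (6.14) gives the bound on $\mathcal B_n$.

Let $\alpha=\pi\gamma$, so that $a\cos\alpha=1/2$. Then $-\log B_\infty(1/2)=\sum_{j\ge1}G_\alpha(y_j)$, where
$$G_\alpha(y)=\log\frac{\cosh y+\cos\alpha}{\cosh y-\cos\alpha}.$$
This function is bounded and decreasing on $[0,\infty)$. Its integral over $[0,\infty)$ vanishes at $\alpha=\pi/2$ and has derivative $-\alpha-(\pi-\alpha)=-\pi$ with respect to $\alpha$. So the integral equals $\pi(\pi/2-\alpha)$. Consequently,
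$$-\log b=\pi(\pi/2-\alpha)/h+O(1)=L(\tfrac12-\gamma)+O(1),$$
which gives the order of $k$. $\square$

**7. Proofs of Theorems 4.1–4.3 and Corollary 4.4.** We begin with a deterministic lemma on the map $\hat\nu\mapsto\tilde H$.

LEMMA 7.1. *Assume* (C0) *with $q_0\le K$, and let $J\subset(0,1)$ be a compact interval.*

(i) *There is a constant $C=C(J,K)$ such that $\sup_J|\tilde H-H|+\|\tilde A-A\|\le C\|\hat\nu-\nu\|$.*

(ii) *Suppose that $0<H<2$ on $(0,1)$ and that $\hat\nu=\nu+\epsilon_nh_n$, where $0<\epsilon_n\to0$ and $\|h_n-h\|\to0$. Let $h$ be continuous, with $h(0)=0$, and constant on every interval on which $q_0$ vanishes. Then $(\tilde A-A)/\epsilon_n\to\mathcal Ah$ uniformly on $[0,1]$, and $(\tilde H-H)/\epsilon_n\to(\mathcal Ah)'$ uniformly on $J$.*

PROOF. We may assume that $J\supset[1/5,4/5]$. Write $a[v,x]=\{a(x)-a(v)\}/(x-v)$, with $a[v,v]=a'(v)$. By (2.5) and $\|\mathcal Ah\|\le2\|h\|$,
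$$|(\mathcal Ah)[v,x]|\le C\|h\|,\qquad v\in J,\ x\in[0,1].\tag{7.1}$$
Every $v\in[0,1)$ lies in an interval $[x_1,x_2)$ on which $\breve A$ is affine and at whose endpoints $\breve A=\hat A$. As $\breve A(v)\le\hat A(v)$, this gives
$$\inf_{x\ge v}\hat A[v,x]\le\breve A'(v)\le\sup_{x\le v}\hat A[v,x].\tag{7.2}$$

(i) Convexity of $A$, (7.1) and (7.2) give $\sup_J|\breve H-H|\le C\|\hat\nu-\nu\|$. Convexity of $A$ also gives $\|\breve A-A\|\le\|\hat A-A\|\le2\|\hat\nu-\nu\|$.

Put $e=\sup_v\{v\vee\bar v-\breve A(v)\}$, so that $0\le e\le\|\breve A-A\|$. Since $\breve H$ is nondecreasing, both $\int_0^1(-\breve H)_+$ and $\int_0^1(\breve H-2)_+$ are at most $e$. As $\int_0^1\breve H=1$, the function
$$I(c)=\int_0^1[0\vee\{\breve H(v)+c\}\wedge2]\,dv$$
satisfies $|I(0)-1|\le e$.

By (2.1), $H(1/4)\le4/3$ and $H(3/4)\ge2/3$. The function $H$ is $7K$-Lipschitz on $[1/5,4/5]$. So $1/2\le H\le3/2$ on a subinterval of $J$ of length $c_K>0$.

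The left side of (i) is bounded, so we may assume that $\|\hat\nu-\nu\|$ is small. Then $1/4\le\breve H\le7/4$ on that subinterval, and $I$ has slope at least $c_K$ on $[-1/4,1/4]$. Hence
$$|\hat c|\le e/c_K,\qquad|\tilde H-H|\le|\breve H-H|+|\hat c|,\qquad\|\tilde A-\breve A\|\le2e+|\hat c|.\tag{7.3}$$
This proves (i).

(ii) Put $a=\mathcal Ah$. This function is affine on every interval on which $A$ is affine. We use the following fact three times. If $G\ge0$ and $g$ are continuous on a compact set and $g=0$ wherever $G=0$, then
$$\liminf_{n\to\infty}\ \inf(G/\epsilon_n+g)\ge0.$$

First take $G=A[v,x]-A'(v)$ and $g=a[v,x]-a'(v)$, for $v\in J$ and $x\ge v$. By (7.1) and (7.2), $(\breve H-H)/\epsilon_n\ge a'-o(1)$ uniformly on $J$. The reverse inequality follows symmetrically from $x\le v$.

Next take for $G$ and $g$ the Jensen gaps $sA(x)+\bar sA(x')-A(sx+\bar sx')$ and $sa(x)+\bar sa(x')-a(sx+\bar sx')$, for $(s,x,x')\in[0,1]^3$. Every point of the graph of $\breve A$ lies on a chord of $\hat A$. Hence $(\breve A-A)/\epsilon_n\ge a-o(1)$ uniformly. The reverse inequality holds because $\breve A\le\hat A$.

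Finally take $G(v)=A(v)-v\vee\bar v$, which vanishes only at $0$ and $1$, and $g=a$. This gives $e=o(\epsilon_n)$. By (7.3), $\hat c$ and $\|\tilde A-\breve A\|$ are $o(\epsilon_n)$. Since $H$ is bounded away from $0$ and $2$ on $J$, eventually $\tilde H=\breve H+\hat c$ there. $\square$

PROOF OF THEOREM 4.1. The rate follows from Theorem 3.1, Lemma 7.1(i) and (2.3).

The support condition means that $0<H<2$ on $(0,1)$. The process $w\mapsto W_\Lambda(S_{1,w})$ is a Brownian motion run with clock $\nu(w)$. So almost every path of $V$ has the properties required of $h$ in Lemma 7.1(ii). The extended continuous mapping theorem [van der Vaart and Wellner (1996), Theorem 1.11.1] and (2.3) now give both limits.

In cases (i) and (ii), Proposition 3.2 shows that $k$ is intermediate and that assumption (b) holds. $\square$

PROOF OF THEOREM 4.2. The upper bound follows from (3.3), Proposition 3.2, Lemma 7.1(i) and (2.3). For the lower bound we construct two laws in $\mathcal P(E)$ that are hard to distinguish.

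A. *A radial profile.* We first find functions $\phi(t)=\phi(0)+\int_Et^r\sigma(dr)$ on $[0,1]$, depending on $n$, such that
$$|\sigma|(E)\le C,\qquad\int_0^1\phi^2\le C/n,\qquad\phi(0)\asymp\delta_n.\tag{7.4}$$

Let $E=\{\rho,2\rho,\dots\}$. Take $r_j=j\rho$, $m=\lfloor c\log n\rfloor$ and $\phi=n^{-1/2}b\,\omega$. The defining relations of $\omega$ and Lemma 6.1(i) give $\omega(0)=\int\omega^2=b^{-2}$. This yields the last two parts of (7.4). In the variable $y=t^\rho$, the function $b\omega$ is a polynomial of degree $m$ with bounded norm in $L^2[1/2,1]$. Expansion in the Legendre polynomials of that interval shows that its absolute coefficients sum to at most $C^{m+1}$. So the first part of (7.4) holds when $c$ is small.

Let $E=[\rho,\infty)$. With $a=\rho+1/2$ and $N=\pi^{-1}\log n$, take
$$\phi(t)=\int_0^\infty\big(1-t^{a\cosh x-1/2}\big)\frac{\cos Nx}{a\cosh x-1/2}\,dx.$$
The first part of (7.4) is clear. For $z=a\cos\zeta$ with $0<\operatorname{Re}\zeta<\pi$, formula 3.983.1 of Gradshteyn and Ryzhik (2007) and analytic continuation give
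$$g(z):=\int_0^\infty\frac{\cos Nx}{a\cosh x+z}\,dx=\frac{\pi\sinh N\zeta}{a\sin\zeta\,\sinh N\pi}.$$
Taking $\zeta=\pi-\pi\gamma$, we get $\phi(0)=g(-1/2)\asymp e^{-N\pi\gamma}=n^{-\gamma}$.

By Fubini's theorem, $\int_0^1t^{z-1/2}\phi(t)\,dt=g(z)/(z+1/2)$ for $z$ on the imaginary axis. There $\operatorname{Re}\zeta=\pi/2$, so $|\sin\zeta|\ge1$ and $|\sinh N\zeta|\le\cosh(N\pi/2)$. Thus $|g(z)|\le Cn^{-1/2}$, and Plancherel's theorem gives $\int_0^1\phi^2\le C/n$.

B. *Two laws.* On $[0,1/2]^2$, let $P_0$ have distribution function $u_1u_2/(u_1+u_2)$. This gives the square mass $1/4$. On $[0,1/2]\times(1/2,1]$, place the product of the missing first marginal, which has mass $1/4$, and the uniform law. Treat $(1/2,1]\times[0,1/2]$ symmetrically, and spread mass $1/4$ uniformly over $(1/2,1]^2$. Then $P_0$ has uniform marginals, and $q(t,w)=2w\bar w$ for $t\le1/2$. So $P_0$ satisfies (C1) and (C2) with constant 2.

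Let $\mathcal H\phi(t)=t^{-1}\int_0^t\phi$. This operator maps $t^r$ to $t^r/(r+1)$, and it is bounded on $L^2[0,1]$ and $L^\infty[0,1]$. Choose a smooth $\chi_1$ that equals one on $[0,1/4]$ and vanishes on $[1/3,\infty)$. Choose a smooth $\chi_2$ with compact support in $(0,1)$ and $\mathcal R_p\chi_2(\theta)\ne0$. By (2.3), it is enough that $\chi_2'(v_\theta)=1$ and $\|\chi_2\|$ is small.

Define $P_1$ by adding to the distribution function of $P_0$ the function
$$\epsilon\,\chi_1(T)\,T\,\mathcal H^2\phi(T)\,\chi_2(w),$$
where $\epsilon>0$ is a small constant. This function vanishes on the boundary of the unit square, so the marginals are unchanged.

For a function $s(T)\chi_2(w)$, the mixed derivative in $(u_1,u_2)$, multiplied by $T$, is a combination of $s/T$, $s'$ and $Ts''$. Its coefficients are smooth functions of $w$ with compact support in $(0,1)$. For $s=T\mathcal H^2\phi$, these three functions are $\mathcal H^2\phi$, $\mathcal H\phi$ and $\phi-\mathcal H\phi$. Hence the density $q$ changes by
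$$\epsilon\sum_{i=0}^2\mathcal H^i\phi(t)\,g_i(t,w).$$
Here the $g_i$ are fixed smooth functions, independent of $t$ for $t\le1/4$. They vanish for $t\ge1/3$ and for $w$ near $0$ or $1$.

By (7.4), $P_1$ is a probability measure when $\epsilon$ is small, independently of $n$. It then also belongs to $\mathcal P(E)$, because $K\ge3$ and $(1+r)t^r\le Ct^\beta$ for $r\ge\rho$ and $t\le1/4$. The chi-squared divergence of $P_1$ from $P_0$ is at most $C\epsilon^2/n$. For small $\epsilon$, the laws $P_0^n$ and $P_1^n$ therefore differ by at most $1/2$ on every event.

By (2.2), the two Pickands functions differ by $\epsilon\phi(0)\chi_2$. The two values of $\Phi_p(\theta)$ thus differ by $\epsilon\phi(0)|\mathcal R_p\chi_2(\theta)|\asymp\delta_n$. Under one of the two laws, any estimator errs by at least half this amount with probability at least $1/4$. $\square$

PROOF OF THEOREM 4.3. Put $\ell=\log n$ and $\epsilon=k^{-1/(1+\kappa)}$. We work on the event (6.4) for the full sample.

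Let $t\le\tau$ and $w\le1/2$ satisfy $ntw\ge\ell^3$, and put $D=S_{t,w}\setminus S_{t/2,w}$. If $U_i$ or $\hat U_i$ lies in $D$, then (6.4) gives
$$|\hat U_{i1}-U_{i1}|\le C\ell\sqrt{t/n},\qquad|\hat U_{i2}-U_{i2}|\le C\ell\sqrt{tw/n}.$$
So ranking moves $T(U_i)$ by at most $C\ell\sqrt{t/n}=o(t)$, and moves $w(U_i)$ by at most $C\ell\sqrt{w/(nt)}=o(w)$.

Shrink and enlarge $D$ by these amounts in the coordinates $(T,w)$. This gives two sets in $\mathcal V$ whose $P_n$-measures enclose $\hat P_n(D)$. Their $P$-measures are at most $Ctw^{1+\kappa}$ and differ by at most $C\ell w^\kappa\sqrt{tw/n}$. By (6.4),
$$|(\hat P_n-P)(D)|\le C\ell\{\sqrt{tw^{1+\kappa}/n}+1/n\}.$$

Any triangle $S_{t,w}$ with $t\le\tau$ and $w\le1/2$ splits dyadically into $O(\ell)$ such sets and one triangle $S_{t',w}$ with $nt'w<\ell^3$. The latter lies in $\{u_2\le t'w\}$, so it has mass at most $\ell^3/n$ under both $P$ and $\hat P_n$. Hence, for all such $t$ and $w$,
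$$|(\hat P_n-P)(S_{t,w})|\le C\ell^3\{\sqrt{tw^{1+\kappa}/n}+1/n\}.$$
Insert this in (6.2) and apply Lemma 6.1(ii) with $\delta=0$ and $\delta=1/2$. Since $k^{-1/2}=\epsilon^{(1+\kappa)/2}$, the estimator before deletion satisfies
$$|\hat\nu(w)-\nu(w)|\le C(m+1)\ell^3k^{-1/2}w^{(1+\kappa)/2}+w\mathcal B_n\le w\{C(m+1)\ell^3\epsilon^\kappa+\mathcal B_n\}$$
for $\epsilon\le w\le1/2$. By symmetry, the same bound holds for the masses of the intervals $[1-w,1]$.

Restricting $\nu$ to $(\epsilon,1-\epsilon)$ changes (2.4) by $O(\epsilon^\kappa)$, uniformly in $v$. Integration by parts in (2.4) therefore shows that, after deletion,
$$e:=\sup_{0\le v<1}|1+\hat A'(v)-H(v)|\le C\ell\{(m+1)\ell^3\epsilon^\kappa+\mathcal B_n\}.$$
By (7.2) and monotonicity of $H$, we have $|\breve H-H|\le e$ on $[0,1)$. The function $I$ from the proof of Lemma 7.1 then satisfies $I(-e)\le1\le I(e)$. Thus $|\hat c|\le e$ and $\|\tilde H-H\|\le2e$. Integration by parts in (2.2) gives $\|\tilde\Phi_p-\Phi_p\|\le4e$. $\square$

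PROOF OF COROLLARY 4.4. Let $i^*$ be the largest index with $\rho_{i^*}\le\rho$. For $j\le i^*$ and large $n$, (3.3) and Proposition 3.2 give
$$E\|\hat\nu_j-\nu\|\le C(\log n)^{1/2}n^{-\gamma(\rho_j)}.$$
There are $O(\log n)$ indices. By Markov's inequality, with probability tending to one, $\|\hat\nu_j-\nu\|\le(\log n)^2n^{-\gamma(\rho_j)}$ for all $j\le i^*$.

On this event the selected index is at least $i^*$, and the selected estimator is within $3(\log n)^2n^{-\gamma(\rho_{i^*})}$ of $\nu$. Since $\gamma(\rho)-\gamma(\rho_{i^*})\le1/\log n$, the claim follows from Lemma 7.1(i) and (2.3). $\square$
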